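# The Exact Range of Inertia for Projected Multi-step Inertial Self-Adaptive Gradient Methods for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a method for consistent split feasibility problems (SFP) in real Hilbert spaces. It forms an $m$-step inertial point with constant coefficients $\gamma\in\mathbb R^m$, projects this point onto the constraint set, and takes a Polyak gradient step with factor $\sigma$. We define a threshold $\sigma^*(\gamma)$ by an inequality between trigonometric polynomials and prove weak convergence to a solution for $0<\sigma<\sigma^*(\gamma)$. If $\sigma^*(\gamma)=0$, there is an SFP on which weak convergence fails for every choice of step factors. This determines exactly which inertial coefficients can be used. A positive threshold cannot be increased for the multiple-sets SFP with cyclic control. For nonnegative coefficients we compute it in closed form and show that it cannot be increased even for a single target set. For two-step inertia with $\gamma_1\le0$ or $\gamma_2\ge-1/3$, the usable coefficients are exactly those with $\gamma_2>-1$ and $|\gamma_1|+\gamma_2<1$. These results correct and extend a theorem of Mohammed, Babura and Arzuka (2026).

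**KEYWORDS:** Split feasibility problem; multi-step inertia; Polyak step size; weak convergence; O'Shea–Zames–Falb multipliers.

## INTRODUCTION

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$ be nonempty closed convex sets, and let $\mathcal B:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The SFP of Censor and Elfving (1994) asks for $x\in\mathcal C$ with $\mathcal Bx\in\mathcal Q$. It is the case $r=1$ of the multiple-sets problem

$$\text{find }x\in\mathcal C\text{ with }\mathcal Bx\in\mathcal Q_j,\qquad j=0,\dots,r-1,\tag{1}$$

in which every $\mathcal Q_j$ is closed and convex. We call the problem consistent if its solution set $\mathcal S$ is nonempty.

The CQ algorithm of Byrne (2002) applies gradient projection to $h(x)=\frac12\|(I-P_{\mathcal Q})\mathcal Bx\|^2$, with a step that depends on $\|\mathcal B\|$. López et al. (2012) removed this dependence by using Polyak's step. Vinh et al. (2023) added the inertial term of Alvarez and Attouch (2001) and projected the inertial point onto $\mathcal C$. Longer memory was considered by Combettes and Glaudin (2017) and Iyiola and Shehu (2022), and for the SFP by Adamu et al. (2025).

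Recently, Mohammed et al. (2026) proposed the scheme

$$\begin{cases}w_n=P_{\mathcal C}\big(x_n+\gamma_1(x_n-x_{n-1})+\gamma_2(x_{n-1}-x_{n-2})\big),\\[1mm] x_{n+1}=w_n-\beta\rho\,\dfrac{h(w_n)}{\|\nabla h(w_n)\|^2}\nabla h(w_n).\end{cases}\tag{2}$$

Their Theorem 10 asserts weak convergence when $0<\rho<4$, $0<\gamma_1\le\frac12$, $-\gamma_1\le\gamma_2\le0$, and $\beta>0$ satisfies three upper bounds. The last of these is

$$\beta\rho\,g(1+g)\le(4-\rho)\big((\gamma_1+\gamma_2)^2-2g+1\big),\qquad g=\gamma_1-\gamma_2.\tag{3}$$

Their inequality (7) needs $\beta\le1$, and without this restriction the theorem is false (Example 15). Their equation (11) also replaces the projected inertial point by the unprojected one, so the projection is not accounted for.

General fixed point theory does not fill this gap. For one-step inertia $\alpha$ and averaging parameter $\lambda$, the condition of Maulén et al. (2023) is

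$$\lambda(1-\alpha+2\alpha^2)<(1-\alpha)^2;\tag{4}$$

see Cortild and Peypouquet (2024) on the tightness of such conditions. A projection followed by a gradient step has, in general, $\lambda\ge1/2$. Then (4) requires $\alpha<1/3$, however small the gradient step is.

We allow any number of constant inertial coefficients, of either sign, and write $\sigma$ for $\beta\rho$. For consistent problems and arbitrary starting points, we prove the following about the threshold $\sigma^*(\gamma)$ of Definition 4.

1. For $0<\sigma<\sigma^*(\gamma)$ the method converges weakly to a solution of (1). Under an error bound it converges R-linearly (Theorem 8).
2. Some step factor gives weak convergence on every SFP if and only if $\sigma^*(\gamma)>0$ (Theorem 9).
3. If $\sigma>\sigma^*(\gamma)>0$, the method cycles on a finite-dimensional polyhedral instance of (1), for some $r$ (Theorem 10).
4. For nonnegative coefficients the threshold has a closed form and is sharp already for $r=1$ (Theorem 11 and Corollary 12). For $m=2$, explicit tests decide whether $\sigma^*(\gamma)>0$, except in the gaps between an ellipse and a circumscribed polygon (Corollary 13).

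The multipliers we use are those of O'Shea (1967) and Zames and Falb (1968), brought into optimization by Lessard et al. (2016). Kharitenko and Scherer (2022) proved by duality that they give an exact dimension-free test for input–output stability of a stable linear system with slope-restricted feedback. Obstructions at roots of unity appear in Zhang et al. (2020) and Goujaud et al. (2023). The closest work in method is that of Pasechnyuk-Vilensky and Takáč (2026), who use multipliers and spectral measures to characterize linear convergence of the heavy-ball method on smooth strongly convex functions.

We take the duality strategy from these papers. Their theorems do not cover (2), where the linear part is not asymptotically stable, solutions need not be unique, a projection is coupled with an adaptive step, and the question is weak convergence.

The next section defines the threshold. The main results follow, and we end with examples and concluding remarks.

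## PRELIMINARIES

**Remark 1.** For a nonempty closed convex set $K$, we have $w=P_Kv$ if and only if $w\in K$ and $\langle v-w,w-x\rangle\ge0$ for all $x\in K$. If $K$ is the closed convex hull of a set, it suffices to test $x$ in that set. Also, $\|P_Kv-x\|\le\|v-x\|$ for $x\in K$.

**Lemma 2** (Opial, 1967). *Let $\mathcal S\ne\emptyset$. If $\lim\|x_n-q\|$ exists for every $q\in\mathcal S$ and all weak cluster points of $\{x_n\}$ lie in $\mathcal S$, then $\{x_n\}$ converges weakly to a point of $\mathcal S$.*

**Lemma 3.** *(a) Consider a family of continuous real functions on a compact metric space. If no finite nonnegative combination of them is positive everywhere, then some Borel probability measure gives each of them a nonpositive integral.*

*(b) Given finitely many integrable real functions on a probability space, some finite nonnegative combination of point masses gives them the same integrals.*

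Part (a) follows from Hahn–Banach separation from the open cone of positive functions and the Riesz representation theorem. Part (b) is due to Richter (1957).

Let $\mathbb T$ be the unit circle. For $\gamma\in\mathbb R^m$ and $k\in\mathbb Z$ define

$$p(z)=1-\sum_{i=1}^m\gamma_iz^i,\qquad V(z)=1-(1-z)p(z),$$

$$E(z)=\frac12-\frac12\sum_{i=1}^m\gamma_i\sum_{|j|\le i}z^j,\qquad D_k(z)=\frac{1-z^k}{1-z}.$$

All are Laurent polynomials with real coefficients, and $V(1)=1$. On $\mathbb T$, the function $E$ is real, and the formula for the Dirichlet kernel gives

$$\operatorname{Re}[(1-z)p(z)]=|1-z|^2E(z).\tag{5}$$

**Definition 4.** A *multiplier* is a finitely supported family $\mu=(\mu_k)_{k\in\mathbb Z\setminus\{0\}}$ of nonnegative numbers. On $\mathbb T$ put

$$D_\mu=\sum_k\mu_kD_k,\qquad F_\mu=E+\operatorname{Re}(p\overline{D_\mu}),\qquad G_\mu=p+\bar zV\overline{D_\mu}.$$

With the convention $\sup\emptyset=0$, define

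$$\sigma^*(\gamma)=\sup\{\sigma>0:\ \sigma|G_\mu|^2<8F_\mu\text{ on }\mathbb T\text{ for some multiplier }\mu\}.$$

Thus $\sigma^*(\gamma)>0$ if and only if some $F_\mu$ is positive on $\mathbb T$. By scaling $\mu$, this holds whenever some $\operatorname{Re}(p\overline{D_\mu})$ is positive on $\mathbb T$.

For $z\in\mathbb T$, define Hermitian forms in $(a,b)\in\mathbb C^2$ by

$$\phi_0^\sigma=E|a|^2+\operatorname{Re}(pa\bar b)+\tfrac2\sigma|b|^2,\qquad \phi_k=\operatorname{Re}\Big[(pa+b)\,\overline{D_k\cdot(a+(1-z)b)}\Big]\quad(k\ne0).$$

**Lemma 5.** *The form $\phi_0^\sigma+\sum\mu_k\phi_k$ is positive definite at $z$ if and only if $\sigma|G_\mu(z)|^2<8F_\mu(z)$.*

*Proof.* Put $M=(1-z)D_\mu$ and $Y=p(1+\bar M)+D_\mu$. The form equals

$$F_\mu|a|^2+\operatorname{Re}(Ya\bar b)+(2/\sigma+\operatorname{Re}M)|b|^2.$$

For $X=(1-z)p(1+\bar M)$ we have

$$\operatorname{Re}X=|1-z|^2F_\mu,\qquad X+M=(1-z)Y,\qquad X-\bar M=(1-z)G_\mu.\tag{6}$$

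Since $|X+M|^2-|X-\bar M|^2=4\operatorname{Re}X\operatorname{Re}M$, it follows that $|Y|^2=|G_\mu|^2+4F_\mu\operatorname{Re}M$. By continuity this also holds at $z=1$. The determinant test gives the claim. $\square$

Let $L$ be the delay operator, $(Ly)_n=y_{n-1}$. With a pair $(y,e)$ of sequences in a real Hilbert space we always associate

$$u=(1-L)y,\qquad d=-p(L)u-e,\qquad w=y+d=V(L)y-e.\tag{7}$$

Complex spaces are regarded as real Hilbert spaces. The letter $c$ denotes positive constants that may change from line to line.

## MAIN RESULTS

Write $\mathcal Q_n=\mathcal Q_{n\bmod r}$ and $h_n(x)=\frac12\|(I-P_{\mathcal Q_n})\mathcal Bx\|^2$, so that $\nabla h_n(x)=\mathcal B^*(I-P_{\mathcal Q_n})\mathcal Bx$.

**Algorithm 1: Projected multi-step inertial self-adaptive gradient method**

**Initialization:** Take $\gamma\in\mathbb R^m$, factors $\sigma_n>0$ and points $x_{-m},\dots,x_0\in\mathcal H_1$. For $n\ge0$:

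**Step 1:** Set $v_n=x_n+\sum_{i=1}^m\gamma_i(x_{n+1-i}-x_{n-i})$ and $w_n=P_{\mathcal C}v_n$.

**Step 2:** Set $\lambda_n=\sigma_nh_n(w_n)/\|\nabla h_n(w_n)\|^2$, or $\lambda_n=0$ if the gradient vanishes.

**Step 3:** Set $x_{n+1}=w_n-\lambda_n\nabla h_n(w_n)$.

**Remark 6.** Scheme (2) is the case $m=2$, $r=1$, $\sigma_n=\beta\rho$.

In general, put $y_n=x_{n+1}$ and $e_n=v_n-w_n$. Then $v_n=V(L)y_n$, and (7) holds for $n\ge0$ with $u_n=x_{n+1}-x_n$ and $d_n=\lambda_n\nabla h_n(w_n)$.

Let $q\in\mathcal S$ and $\varrho_n=(I-P_{\mathcal Q_n})\mathcal Bw_n$. Remark 1 gives $\langle\nabla h_n(w_n),w_n-q\rangle\ge\|\varrho_n\|^2$. In particular, the gradient vanishes only if $\varrho_n=0$. Consequently

$$\langle d_n,w_n-q\rangle\ge\frac2{\sigma_n}\|d_n\|^2,\qquad\|\varrho_n\|\le\frac{2\|\mathcal B\|}{\sigma_n}\|d_n\|.\tag{8}$$

**Lemma 7.** *Suppose that $0<\sigma_n\le\bar\sigma<\sigma^*(\gamma)$. There is a constant $c$, depending only on $\gamma$ and $\bar\sigma$, such that for every $q\in\mathcal S$,*

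$$\sum_{n\ge0}(\|u_n\|^2+\|d_n\|^2)\le c\max_{-m\le j\le0}\|x_j-q\|^2.\tag{9}$$

*Moreover, $p$ has no zero in the closed unit disc, and $p(1)>0$.*

*Proof.* Translate so that $q=0$, and let $R^2$ be the maximum in (9). By Lemma 5 and compactness, there are a multiplier $\mu$ and $\delta>0$ with

$$\phi_0^{\bar\sigma}+\sum_k\mu_k\phi_k\ge\delta(|a|^2+|b|^2)\quad\text{on }\mathbb T.\tag{10}$$

Let $k_0$ bound $|k|$ on the support of $\mu$, and fix $N\ge k_0$. We extend the iterations up to time $N$ to square summable sequences on $\mathbb Z$.

Consider the $\mathcal C$-valued sequences in $\ell^2(\mathbb Z;\mathcal H_1)$ that vanish for $n<0$ and equal $w_n$ for $0\le n\le N$. They form a nonempty closed set. Given such a sequence $\tilde w$, replace each entry with $n>N$ by $\sum\mu_k\tilde w_{n-k}/(1+\sum\mu_k)$. This map is a strict contraction, and it preserves the set because $\mathcal C$ is convex and contains $0$. Its fixed point satisfies

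$$\tilde w_n+\sum_k\mu_k(\tilde w_n-\tilde w_{n-k})=0\qquad(n>N).\tag{11}$$

Let $\tilde y_n$ be $0$ for $n<-m-1$, be $x_{n+1}$ for $-m-1\le n\le N$, and be $\tilde w_n$ for $n>N$. Put $\tilde e=V(L)\tilde y-\tilde w$ and define $\tilde u,\tilde d$ by (7). These sequences are square summable and agree with the original ones for $0\le n\le N$. Set

$$\Phi_n=\Big\langle\tilde e_n,\ \tilde w_n+\sum_k\mu_k(\tilde w_n-\tilde w_{n-k})\Big\rangle+\langle\tilde d_n,\tilde w_n\rangle-\frac2{\bar\sigma}\|\tilde d_n\|^2.$$

There are four ranges of indices.

- For $0\le n\le N$, Remark 1 and (8) give $\Phi_n\ge0$.
- For $n>N$, we have $\tilde d_n=0$, so $\Phi_n=0$ by (11).
- For $n<-m-1$, we have $\tilde e_n=\tilde d_n=0$, so $\Phi_n=0$.
- The other $m+1$ terms involve only the starting points and the $w_j$ with $0\le j<k_0$. These have norm at most $cR$, because $\|w_j\|\le\|v_j\|$ and $\|d_j\|\le\bar\sigma\|w_j\|/2$.

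Hence $\sum\Phi_n\ge-cR^2$, with $c$ independent of $N$.

Now apply Parseval's identity in each coordinate of an orthonormal basis, with $L$ corresponding to multiplication by $z$. We have $\tilde e+\tilde d=-p(L)\tilde u$ and $(1-L^k)\tilde w=D_k(L)(\tilde u+(1-L)\tilde d)$. Together with (5), this shows that $-\sum\Phi_n$ is the integral of the form in (10), evaluated at the transforms of $\tilde u,\tilde d$ and summed over coordinates. Thus

$$\delta\sum_{n=0}^N(\|u_n\|^2+\|d_n\|^2)\le cR^2,$$

which proves (9).

Finally, suppose $p(\zeta)=0$ with $|\zeta|\le1$. Take $\mathcal C=\mathcal H_1=\mathbb C$, $\mathcal B=0$ and $\mathcal Q=\{0\}$. The algorithm then has an orbit with $u_n=\zeta^{-n}$, contrary to (9). Since $p(0)=1$, we also get $p(1)>0$. $\square$

**Theorem 8.** *Let $\mathcal S\ne\emptyset$ and $0<\inf\sigma_n\le\sup\sigma_n<\sigma^*(\gamma)$. Every sequence generated by Algorithm 1 converges weakly to a point of $\mathcal S$. Moreover, $\sum_n\mathcal R(x_n)<\infty$, where*

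$$\mathcal R(x)=\operatorname{dist}(x,\mathcal C)^2+\sum_{j=0}^{r-1}\operatorname{dist}(\mathcal Bx,\mathcal Q_j)^2.$$

*If $\operatorname{dist}(\cdot,\mathcal S)^2$ is bounded by a multiple of $\mathcal R$ on each bounded set, the convergence is R-linear in norm.*

*Proof.* Fix $q\in\mathcal S$ and put

$$a_n=\|y_n-q\|^2,\qquad b_n=p(L)a_n,\qquad\epsilon_n=\|d_n\|^2+\sum_{i=0}^m\|u_{n-i}\|^2.$$

By Lemma 7, $\sum\epsilon_n<\infty$. The coefficients $V_i$ of $V$ sum to one, so

$$\|v_n-q\|^2=V(L)a_n-\sum_{i<l}V_iV_l\|y_{n-i}-y_{n-l}\|^2\le V(L)a_n+c\epsilon_n.$$

By (8) and Remark 1, $a_n\le\|v_n-q\|^2+\|d_n\|^2$. Therefore

$$b_n-b_{n-1}=a_n-V(L)a_n\le c\epsilon_n,$$

and $\{b_n\}$ is bounded above. Also,

$$|b_n-p(1)a_n|\le c(\sqrt{a_n\epsilon_n}+\epsilon_n).$$

As $p(1)>0$, the sequence $\{a_n\}$ is bounded. Hence $\{b_n\}$ is bounded and has summable positive increments, so it converges. The last display now shows that $\{a_n\}$ converges.

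For $j\ge n$ we have $w_j-x_n=d_j+u_n+\dots+u_j$ and $w_j\in\mathcal C$. With (8), this gives

$$\mathcal R(x_n)\le c\sum_{j=n}^{n+r-1}(\|u_j\|^2+\|d_j\|^2).\tag{12}$$

Thus $\sum\mathcal R(x_n)<\infty$. Since $\mathcal R$ is weakly lower semicontinuous, all weak cluster points lie in $\mathcal S$, and Lemma 2 applies.

For the last assertion, let $t_n=\sum_{j\ge n}(\|u_j\|^2+\|d_j\|^2)$. Apply (9) from time $n\ge m$ with $q=P_{\mathcal S}x_n$, and then use the error bound and (12). We obtain

$$t_{n+r}\le t_n\le c(t_{n-m}-t_{n+r}).$$

So $t_n$, and with it $\|u_n\|$, decays geometrically. $\square$

The next theorem is the converse for the SFP itself. It has no exceptional boundary cases.

**Theorem 9.** *If $\sigma^*(\gamma)=0$, there are a consistent problem with $r=1$ and starting points for which Algorithm 1 does not converge weakly, whatever the factors $\sigma_n$. Hence a constant factor giving weak convergence to a solution for all consistent SFPs and all starting points exists if and only if $\sigma^*(\gamma)>0$.*

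*Proof.* Put $f_k=\operatorname{Re}(p\overline{D_k})$. No nonnegative combination of the $f_k$ is positive on $\mathbb T$. Lemma 3(a) gives a probability measure $\nu$ with

$$\int f_k\,d\nu\le0\qquad(k\in\mathbb Z).\tag{13}$$

For any nonzero finite measure satisfying (13), define $y_n=-D_{-n}$ in complex $L^2(\nu)$. Then $u_n=z^{-n}$ and $y_n-y_{n-k}=z^{-n}D_k$. Hence

$$\langle V(L)y_n-y_n,\ y_n-y_{n-k}\rangle=-\int f_k\,d\nu\ge0.$$

By Remark 1, $y_n=P_K(V(L)y_n)$, where $K$ is the closed convex hull of $\{y_n\}_{n\in\mathbb Z}$.

Take $\mathcal C=K\times\mathbb R$, $\mathcal B(x,t)=t$ and $\mathcal Q=\{0\}$. The gradient step changes only the last coordinate. For suitable starting points, the first component of $x_{n+1}$ is therefore $y_n$ for all $n$. It remains to choose $\nu$ so that $\{y_n\}$ does not converge weakly.

If $\nu$ has an atom, then $u_n=z^{-n}$ is not weakly null, and we are done. Suppose that $\nu$ has no atom and $y_n\rightharpoonup y_\infty$. We construct another measure that satisfies (13) and has an atom.

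Since $u_n\rightharpoonup0$, conjugation and density give $\int z^nf\,d\nu\to0$ as $|n|\to\infty$ for every $f\in L^1(\nu)$. Passing to the limit in $(1-z)y_n=z^{-n}-1$ shows that $\xi=1/(1-z)$ lies in $L^2(\nu)$. Put $b_k=\operatorname{Re}\int p\,z^{-k}\bar\xi\,d\nu$. Then $\int f_k\,d\nu=b_0-b_k$, and $b_k\to0$ as $|k|\to\infty$. Thus $b_0\le0$ by (13). Furthermore,

$$\sum_{|k|\le n}b_k=\operatorname{Re}\int p|\xi|^2(z^{-n}-z^{n+1})\,d\nu\longrightarrow0.$$

If $b_0=0$, then all $b_k$ are nonnegative, so they all vanish. In that case $\operatorname{Re}\int p\,z^{-k}d\nu=b_k-b_{k+1}=0$ for all $k$, and so $\int|p|^2d\nu=0$. This is impossible for an atomless probability measure. Hence $b_0<0$.

Choose $k_0$ such that $\int f_k\,d\nu\le b_0/2$ for $|k|>k_0$. Apply Lemma 3(b) on $\mathbb T\setminus\{1\}$ to the constant $1$ and the $f_k$ with $|k|\le k_0$. This gives a finitely supported probability measure $\nu_0$. The $f_k$ are uniformly bounded on its support, since $|D_k|\le2/|1-z|$. Therefore $\nu+\epsilon\nu_0$ satisfies (13) for small $\epsilon>0$, and it has an atom.

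The final assertion follows from this and Theorem 8. $\square$

We now show that the value of the threshold is exact for problem (1).

**Theorem 10.** *Let $\sigma>\sigma^*(\gamma)>0$. There is a consistent finite-dimensional instance of (1), with $\mathcal B=I$, a polytope $\mathcal C$ and finitely many half-spaces $\mathcal Q_j$, on which Algorithm 1 with $\sigma_n=\sigma$ has a nonconstant periodic orbit.*

*Proof.* Call a $T$-periodic pair $(y,e)$ a *loop*. Using (7), define

$$s_{nj}=\langle e_n,w_n-w_j\rangle,\qquad J=\sum_{n=1}^T\Big(\langle e_n+d_n,w_n\rangle-\frac2\sigma\|d_n\|^2\Big).$$

Both quantities are additive under orthogonal direct sums of loops. By (5),

$$J=-\sum_{n=1}^T\Big(\langle E(L)u_n,u_n\rangle+\langle p(L)u_n,d_n\rangle+\frac2\sigma\|d_n\|^2\Big).\tag{14}$$

In particular, $|J|\le c\sum_{n=1}^T(\|u_n\|^2+\|e_n\|^2)$. Steps 1–4 construct a loop with

$$J>0,\qquad s_{nj}>0\quad(j\not\equiv n\bmod T),\tag{15}$$

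and Step 5 turns it into an orbit.

*Step 1: a nonperiodic pair.* Fix $\sigma'\in(\sigma^*(\gamma),\sigma)$ and let $\Omega=\mathbb T\times\{(a,b):|a|^2+|b|^2=1\}$. No nonnegative combination of $\phi_0^{\sigma'}$ and the $\phi_k$ is positive on $\Omega$. Otherwise, after slightly increasing the coefficient of $\phi_0^{\sigma'}$ and normalizing it to one, Lemma 5 would give $\sigma'\le\sigma^*(\gamma)$.

Let $\nu$ be the measure supplied by Lemma 3(a). If $b=0$ almost everywhere, then $\int F_\mu\,d\nu\le0$ for all $\mu$, contrary to $\sigma^*(\gamma)>0$. Hence $\epsilon:=-\int\phi_0^\sigma\,d\nu>0$.

In $L^2(\nu)$ put $y_n=-D_{-n}(z)a$ and $e_n=-z^{-n}(pa+b)$. Then $u_n=z^{-n}a$ and $d_n=z^{-n}b$ have norm at most one, and

$$\langle e_n,w_n-w_{n-k}\rangle=-\int\phi_k\,d\nu\ge0\qquad(k\ne0).\tag{16}$$

For this pair, the bracket in (14) equals $-\epsilon$ for every $n$.

*Step 2: closing the path.* Let $T=(\ell+1)N$ with positive integers $\ell,N$, and let $I=\{m+1,\dots,N\}$. Set $y_n^1=y_n$ for $0\le n\le N$, and interpolate affinely on $[N,T]$ from $y_N$ back to $y_0$. Set $e_n^1=e_n$ on $I$, and $e_n^1=0$ elsewhere in the period. On $I$ we have $d_n^1=d_n$ and $w_n^1=w_n$.

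The increments on the return path have norm at most $1/\ell$. Only $O(m)$ terms of (14) involve the two junctions. Hence

$$J^1\ge\epsilon N-cN/\ell-c.$$

Fix $\ell$ so that $J^1\ge\epsilon N/2$ for all large $N$. The constants below are independent of $N$.

Every $w_j^1$ lies within a bounded distance of $\operatorname{conv}\{w_i:i\in\mathbb Z\}$, because $y_j^1\in\operatorname{conv}\{y_i\}$ and $d,d^1$ are bounded. By (16), there is $c_1>0$ with $s^1_{nj}\ge-c_1$ for all $n,j$. Moreover, $s^1_{nj}\ge0$ unless $n\in I$ and $j\notin I$.

*Step 3: adding a circle.* Let $\omega=e^{2\pi i/T}$. Since $V(\bar\omega)\to1$, for large $T$ we may add the planar loop

$$y_n^2=\frac{T^{3/4}+T^{-1/4}}{V(\bar\omega)}\,\omega^n,\qquad e_n^2=T^{-1/4}\omega^n.$$

It has $w_n^2=T^{3/4}\omega^n$ and $u_n^2=O(T^{-1/4})$, so it changes $J$ by $O(T^{1/2})$. If $k$ is the cyclic distance between $n$ and $j$, it adds to $s_{nj}$ the amount

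$$T^{1/2}\big(1-\cos(2\pi k/T)\big)\ge8k^2T^{-3/2}.$$

We now have $s_{nj}>0$ for all $j\not\equiv n$, except possibly when $n\in I$ lies within $\sqrt{c_1}\,T^{3/4}$ of the complement of $I$. There are $O(T^{3/4})$ such exceptional indices $n$.

*Step 4: the exceptional indices.* Write $V(z)V(1/z)=\sum\kappa_jz^j$. For $j\ne0$, the difference $\kappa_0-\kappa_j$ is the mean of $|V(e^{i\theta})|^2(1-\cos j\theta)$ and is positive. Thus $t:=\frac12\min_{j\ne0}(\kappa_0-\kappa_j)>0$. Fix $A$ with $A^2t^2>c_1$.

For each exceptional $n$, add in a new coordinate the scalar loop

$$\big(AV(L^{-1})\chi,\ At\chi\big),$$

where $\chi$ is the indicator of $n+T\mathbb Z$. For large $T$, this increases every $s_{nj}$ with $j\not\equiv n$ by at least $A^2t^2$. It leaves the other rows of $(s_{nj})$ unchanged and changes $J$ by $O(1)$. Altogether $J\ge\epsilon N/2-O(T^{3/4})$, so (15) holds for large $N$.

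*Step 5: inserting a solution.* For the loop just obtained, define real periodic sequences

$$e_n'=\frac J{2T}-\langle e_n,w_n\rangle,\qquad d_n'=\frac J{2T}-\langle d_n,w_n\rangle+\frac2\sigma\|d_n\|^2.$$

The sum of $e'+d'$ over a period is zero. By Lemma 7, $p$ has no zero on $\mathbb T$. Hence $(1-L)p(L)y'=-(e'+d')$ has a real $T$-periodic solution.

Add the scalar loop $(\eta y',\eta e')$, whose $d$-sequence is $\eta d'$, and put $q=(0,-1/\eta)$. For the enlarged loop,

$$\langle e_n,w_n-q\rangle=\frac J{2T}+O(\eta^2),\qquad\langle d_n,w_n-q\rangle-\frac2\sigma\|d_n\|^2=\frac J{2T}+O(\eta^2).$$

Choose $\eta>0$ so small that these numbers, and all $s_{nj}$ with $j\not\equiv n$, are positive. In particular, $d_n\ne0$. In the finite-dimensional span of the loop and $q$, set $r=T$ and

$$\mathcal C=\operatorname{conv}\{q,w_1,\dots,w_T\},\qquad\mathcal Q_n=\{x:\langle d_n,w_n-x\rangle\ge\tfrac2\sigma\|d_n\|^2\}.$$

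Then $q\in\mathcal S$, $P_{\mathcal C}(w_n+e_n)=w_n$, and $(I-P_{\mathcal Q_n})w_n=2d_n/\sigma$. Thus $\lambda_n=\sigma/2$, and $x_{n+1}=y_n$ is an orbit of Algorithm 1. It is nonconstant because $w_1,\dots,w_T$ are distinct. $\square$

The obstruction at $z=1$ can be realized with a single target set. As in the example of Hundal (2004), the orbit keeps turning into new directions. Put

$$W=2\big(p(1)^2-E(1)\big).$$

**Theorem 11.** *Suppose that $p(1)>0$, $\sigma>0$ and $\sigma W>4p(1)^2$. There is a consistent problem in infinite-dimensional spaces, with $r=1$ and $\mathcal C=\mathcal H_1$, on which Algorithm 1 with $\sigma_n=\sigma$ has an unbounded orbit.*

*Proof.* Choose $\kappa>0$ with $\psi_*:=\sigma(W-\kappa p(1))/(4p(1)^2)>1$, and put $\tau=\sigma/(2p(1))$.

For $s\in(0,1]$, the function $K_s(t)=1/(1+s^2t^2)$ is the Fourier transform of a probability density. Hence some Hilbert space $\mathcal H_1$ contains vectors $y_n$ with

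$$\langle y_n,y_j\rangle=e^{\kappa s^2(n+j)}K_s(n-j)\qquad(n,j\in\mathbb Z).$$

Clearly $\|y_n\|\to\infty$ as $n\to\infty$. Define $d,w$ by (7) with $e=0$. We study

$$\psi_s(k)=\frac{\sigma\langle d_n,w_{n+k}\rangle}{2\|d_n\|^2},$$

which does not depend on $n$. Write $(1-z)p(z)=\sum U_iz^i$. Then

$$\sum U_i=0,\quad\sum iU_i=-p(1),\quad\sum i^2U_i=-2E(1),\quad\sum V_l=1,\quad\sum lV_l=p(1),$$

where the third identity comes from (5). For fixed indices,

$$\langle y_n,y_j\rangle=1+s^2\big(\kappa(n+j)-(n-j)^2\big)+O(s^4).$$

It follows that, for fixed $k$,

$$\|d_0\|^2=2p(1)^2s^2+O(s^4),\qquad\langle d_0,w_k\rangle=s^2\big(W-\kappa p(1)-2p(1)k\big)+O(s^4).$$

Thus $d_n\ne0$ for small $s$, and $\psi_s(k)\to\psi_*-\tau k$ as $s\to0$.

We also need bounds that are uniform in $k$. With $c_{il}=-U_iV_le^{-\kappa s^2(i+l)}$,

$$\langle d_0,w_k\rangle=e^{\kappa s^2k}\sum_{i,l}c_{il}K_s(k+i-l).$$

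For small $s$ and $t=e^{-\kappa s^2}$, we have $\sum c_{il}=-(1-t)p(t)V(t)\le0$. Also, $m_s:=\sum c_{il}(i-l)\to p(1)$. Next, $K_s'(k)=-2s^2kK_s(k)^2$, and $|K_s''|\le cs^2K_s(k)^2$ within distance $m+1$ of $k$. Taylor's formula therefore gives

$$\sum_{i,l}c_{il}K_s(k+i-l)\le s^2K_s(k)^2(c-2m_sk).$$

So, uniformly for small $s$, we have $\psi_s(k)\le0$ for large positive $k$, and $\psi_s(k)\le c|k|$ for $k<0$.

Choose $\vartheta\in(0,1)$ with $(1-\tau k)e^{\tau k}<\vartheta$ for all integers $k\ne0$. Use the uniform bounds for large $|k|$ and the limit for the finitely many remaining $k$. We can then fix $s$ such that

$$\psi_s(0)>1,\qquad\psi_s(k)-\vartheta e^{-\tau k}\le\psi_s(0)-1\quad(k\ne0).\tag{17}$$

Let $\mathcal H_2$ have orthonormal basis $\xi_*,\xi_0,\xi_1,\dots$, and put $\zeta_n=\sqrt\vartheta\,\xi_*+\sqrt{1-\vartheta}\,\xi_n$. The formulas

$$\mathcal B^*\xi_*=0,\qquad\mathcal B^*\zeta_n=\frac{\sigma e^{-\tau n}}{2\|d_n\|^2}\,d_n\quad(n\ge0)$$

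define a Hilbert–Schmidt operator, since $\|d_n\|$ increases. Let $\mathcal Q$ be the closed convex hull of $0$ and the points $q_n=\mathcal Bw_n-e^{-\tau n}\zeta_n$, $n\ge0$. Then $0\in\mathcal S$.

The number $e^{\tau n}\langle\zeta_n,q_j\rangle$ equals $\psi_s(0)-1$ for $j=n$, and $\psi_s(j-n)-\vartheta e^{-\tau(j-n)}$ otherwise. By (17), the functional $\langle\zeta_n,\cdot\rangle$ attains its maximum over $\mathcal Q$ at $q_n$. Hence $(I-P_{\mathcal Q})\mathcal Bw_n=e^{-\tau n}\zeta_n$, and Step 2 of the algorithm gives $\lambda_n\nabla h(w_n)=d_n$. So $x_{n+1}=y_n$ is an orbit. $\square$

It remains to make the threshold explicit. Put

$$\Gamma(z)=\sum_{i=1}^m\gamma_iz^{i-1},\qquad\Theta(z)=\sum_{i=1}^m\gamma_i\sum_{|j|<i}z^j.$$

**Corollary 12.** *(a) If $|\Gamma|\le g<1$ and $\Theta\le\alpha$ on $\mathbb T$, where $\alpha\ge0$, then*

$$\sigma^*(\gamma)\ge\frac{4(1-g)^2}{(1-g)^2+g^2+\alpha}.\tag{18}$$

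*(b) Let all $\gamma_i\ge0$, and put $g=\sum\gamma_i$ and $\alpha=\sum(2i-1)\gamma_i$. If $g\ge1$, then $\sigma^*(\gamma)=0$. If $g<1$, equality holds in (18), and every constant factor $\sigma>\sigma^*(\gamma)$ gives an unbounded orbit on some consistent problem with $r=1$.*

*Proof.* (a) Take $\mu_1=t:=(\alpha+g^2)/(1-g)$ and all other $\mu_k=0$. Then

$$G_\mu=(1+t)p+t\Gamma,\qquad2F_\mu=2(1+t)\operatorname{Re}p-1-\Theta.$$

Since $2\operatorname{Re}p=|p|^2+1-|\Gamma|^2$, we get $2F_\mu\ge(1+t)|p|^2+tg(1-g)>0$. By the Cauchy–Schwarz inequality,

$$|G_\mu|^2\le\big((1+t)|p|+tg\big)^2\le2F_\mu\Big(1+t+\frac{tg}{1-g}\Big)=2F_\mu\,\frac{(1-g)^2+g^2+\alpha}{(1-g)^2}.$$

(b) If $g\ge1$, then $p(1)\le0$ and Lemma 7 applies. Otherwise (a) applies, and $W=(1-g)^2+g^2+\alpha$. Theorems 11 and 8 give the remaining assertions. $\square$

For $m=1$ and $0\le\gamma_1<1$, the resulting condition is (4) with $\lambda=\sigma/4$. In that case the projection does not reduce the permissible step.

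**Corollary 13.** *Let $m=2$ and $\Delta=\{\gamma:\gamma_2>-1,\ |\gamma_1|+\gamma_2<1\}$. Outside $\Delta$ we have $\sigma^*(\gamma)=0$. For $\gamma\in\Delta$ the following hold.*

*(a) $\sigma^*(\gamma)>0$ if $\gamma_1\le0$, or $\gamma_2\ge-1/3$, or $\gamma_1^2<-8\gamma_2(1+\gamma_2)$.*

*(b) $\sigma^*(\gamma)=0$ if $\gamma_1\cos(2\pi/K)+\gamma_2\cos(4\pi/K)\ge1$ for some integer $K\ge5$.*

*Proof.* By the Schur–Cohn test, $\Delta$ is the set where $p$ has no zero in the closed unit disc. The first claim follows from Lemma 7.

(a) With $x=\operatorname{Re}z$, we have $\operatorname{Re}p=1+\gamma_2-\gamma_1x-2\gamma_2x^2$. The third condition says that this quadratic has negative discriminant, so it is positive. Under the second condition it is positive at $x=0$, and for $x\ne0$,

$$\operatorname{Re}p>(1-|x|)(1+\gamma_2+2\gamma_2|x|)\ge0.$$

In both cases $\operatorname{Re}(p\overline{D_1})>0$. If $\gamma_1\le0$, put $t=-\gamma_1/(1-\gamma_2)\in[0,1)$ and $D_\mu=(1-t)D_1+tD_2$. Then

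$$\operatorname{Re}(p\overline{D_\mu})=(1-\gamma_2)(x+t)^2+(1+\gamma_2)(1-x^2)>0.$$

(b) Suppose $F_\mu>0$ on $\mathbb T$, and let $z=e^{-i\theta}$ with $0<\theta<\pi$. The number $e^{i\theta}p(z)$ has imaginary part $(1+\gamma_2)\sin\theta>0$. Its argument $\varphi(\theta)\in(0,\pi)$ is continuous and tends to $0$ with $\theta$.

By (6), $\operatorname{Re}[(1-z)p(1+\bar M)]>0$, where $M=\sum\mu_k(1-z^k)$. As $\operatorname{Re}M\ge0$, the function $(1-z)p$ avoids $(-\infty,0]$. By continuity, its principal argument is $\pi/2-3\theta/2+\varphi(\theta)$.

At $\theta=2\pi/K$, every nonzero $1-z^k$ has argument of modulus at most $\pi/2-\theta/2$, and so does $1+\bar M$. Hence

$$\pi/2-3\theta/2+\varphi<\pi-\theta/2.$$

Thus $-\theta<\varphi-\theta<\pi/2$, which gives $\operatorname{Re}p(z)>0$. This contradicts the hypothesis. $\square$

The lines in (b) are tangent to the ellipse in (a). In the gaps between them, Theorem 9 still gives an exact criterion, but we do not have a closed form.

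Finally, we recover the theorem of Mohammed et al. (2026) under the restrictions used in their proof, namely $\beta\le1$ and strict inequality in (3).

**Corollary 14.** *Let $\mathcal S\ne\emptyset$, $\gamma_2\le0\le\gamma_1$ and $g=\gamma_1-\gamma_2<1$. Scheme (2) converges weakly to a solution whenever*

$$0<\beta\rho<\frac{4(1-g)^2}{1-g+2g^2}.\tag{19}$$

*These hypotheses hold for all parameters of Mohammed et al. (2026) with $\beta\le1$ and strict inequality in (3).*

*Proof.* We have $|\Gamma|\le g$ and $\Theta=\gamma_1+\gamma_2(1+2\operatorname{Re}z)\le g$. Apply Corollary 12(a) with $\alpha=g$, and then Theorem 8.

For their parameters, $0<g\le1$, $\beta\rho\le\rho$ and $(\gamma_1+\gamma_2)^2\le g^2$. Strict inequality in (3) therefore gives $\beta\rho\,g(1+g)<(4-\beta\rho)(1-g)^2$. This forces $g<1$ and is equivalent to (19). $\square$

## EXAMPLES

The values below come from the formulas above, not from computer experiments.

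**Example 15.** The parameters $\gamma=(0.1,0)$, $\rho=1$, $\beta=6$ satisfy all the stated conditions of Mohammed et al. (2026). Take $\mathcal C=\mathbb R$, $\mathcal B=I$ and $\mathcal Q=\{0\}$. Then (2) reads $x_{n+1}=-2.2x_n+0.2x_{n-1}$, which has unbounded solutions. We use the factor $\frac12$ in $h$, as their proof does. If it is omitted, as in their algorithm box, take $\beta=3$.

**Example 16.** The first experiment of that paper uses $\gamma=(0.3,-0.05)$. For $\beta\le1$, condition (3) requires $\beta\rho<1.74$. The multiplier with the single entry $\mu_1=1/4$ gives, with rounded coefficients,

$$8F_\mu-2.5|G_\mu|^2=0.2258+0.0883\cos\theta+0.0859\cos2\theta>0.$$

So every factor in $(0,2.5]$ guarantees weak convergence. Theorem 11 gives an unbounded orbit for each factor above $90/31\approx2.903$. This includes the value $\beta\rho=2.975$ used in that experiment.

**Table 1:** Further two-step coefficients, none of which is covered by the conditions of Mohammed et al. (2026).

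| $(\gamma_1,\gamma_2)$ | Conclusion | Reason |
|---|---|---|
| $(0.5,-0.1)$ | $4/7\le\sigma^*\le2$ | Corollary 12(a), Theorem 11 |
| $(0.3,0.1)$ | $\sigma^*=9/7$ | Corollary 12(b) |
| $(1.4,-0.5)$ | $\sigma^*>0$ | Corollary 13(a) |
| $(1.5,-0.6)$ | $\sigma^*=0$, although $\gamma\in\Delta$ | Corollary 13(b), $K=6$ |

## CONCLUSION

For constant inertial coefficients, the projected inertial Polyak method can be made to converge weakly on every consistent SFP, from all starting points, exactly when $\sigma^*(\gamma)>0$. The number $\sigma^*(\gamma)$ is the supremum of the safe constant step factors for the multiple-sets problem with cyclic control. For nonnegative coefficients it is also that supremum for the SFP itself, and it has a closed form.

Two questions are not settled here. One is the behavior at the critical factor $\sigma=\sigma^*(\gamma)>0$. The other is whether factors above a positive threshold can be safe for a single target set when some coefficients are negative.
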